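# Aligning Random Features in Deep Networks: Sharp Width vs. Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The rainbow model describes a trained deep network as a stack of random feature layers, each of which is rotated onto its infinite-width limit before it is passed on. Suppose the weights have four moments and the kernel eigenvalues decay like $i^{-\alpha}$. Guth, Ménard, Rochette and Mallat (2024) proved that the squared error at width $m$ is $O(m^{-(\alpha-1)/(2(2\alpha-1))})$, and suggested that this exponent might be doubled. We show that the doubled exponent is the exact worst-case exponent at every depth. We also find the exact exponents for every other moment order and for Gaussian weights.

The output can converge much faster than the hidden layers. For Gaussian weights with trace-class covariances, its squared error is at most $m^{-1+o(1)}$, whatever the kernel spectra. For a single layer, we give a formula that determines the alignment error of every neuron distribution up to universal constants and a term of order $1/m$. The main tools are two dimension-free inequalities for the Schatten norms of the residual of the orthogonal Procrustes problem.

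## 1 Introduction

Let $x$ be an input drawn from a probability measure $\mu$, let $\sigma$ be a Lipschitz function, and let $w_1,\dots,w_m$ be i.i.d. weights. The hidden layer
$$\widehat\phi(x)=m^{-1/2}\big(\sigma(\langle w_i,x\rangle)\big)_{i\le m}$$
is a random feature map (Rahimi and Recht, 2007). As $m$ grows, its kernel converges to a deterministic kernel $\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in a Hilbert space $H$. The coordinates of $\widehat\phi$ remain random, so the layer itself can converge only after a rotation. The natural rotation solves the orthogonal Procrustes problem
$$\min\Big\{\int\|A\widehat\phi(x)-\phi(x)\|^2\,d\mu(x)\ :\ A:\mathbb R^m\to H,\ A^*A=I\Big\}.\tag{1}$$

Guth et al. (2024) used (1) to extend random feature models to trained deep networks. In their *rainbow network*, the neurons of each layer are independent draws from a learned distribution, and they act on the rotated activations of the previous layer. The rotations account for the dependence between the weights of different layers. The infinite-width limit is a deterministic hierarchical kernel machine.

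The basic quantitative question is how wide such a network must be to approximate its limit. Assume that the weights have bounded fourth moments and that the kernel eigenvalues are $O(i^{-\alpha})$. Guth et al. (2024, Theorems 1 and 2) bound the squared error of every layer, and of the output, by
$$O\big(m^{-\frac{\alpha-1}{2(2\alpha-1)}}\big).\tag{2}$$
This exponent is below $1/4$ and vanishes as $\alpha\to1$. They suggest that it might be improved to $(\alpha-1)/(2\alpha-1)$. The goal of this paper is to find the true rates, both for the layers and for the output.

### 1.1 Contributions

*(i)* In Section 4.1 we determine the expected value of (1) for every neuron distribution with a finite second moment (Theorem 2). The answer is an explicit integral of the ridge leverage function of one neuron.

*(ii)* The output error depends on where the rotation sends each direction, and the minimum value in (1) does not capture this. We show that the solution of (1) is optimal up to a constant in each Schatten norm of order $2\le p<\infty$ (Proposition 1). In Section 4.2 we bound these norms of the residual with no assumption on the spectrum (Theorem 4).

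*(iii)* In Section 4.3 we prove matching upper and lower bounds for deep networks (Theorems 6 and 7). Suppose the weights have $2q$ moments and put $\gamma=1-1/q$. Suppose also that the weight covariances have bounded Schatten norm of order $1/\beta$, where $\beta=0$ imposes nothing further. The worst-case squared error at width $m$ has the following exponents.

| Weights | Hidden layers ($\beta=0$) | Output, depth $\ge2$ |
|---|---|---|
| four moments, previous bound (2) | $\frac{\alpha-1}{2(2\alpha-1)}$ | $\frac{\alpha-1}{2(2\alpha-1)}$ |
| four moments, $\beta\le\frac12$ | $\frac{\alpha-1}{2\alpha-1}$ | $\frac{\alpha-1+\beta}{2\alpha-1}$ |
| $2q$ moments, $\beta\le\gamma$ | $\frac{\gamma(\alpha-1)}{\alpha-1+\gamma}$ | $\frac{\gamma(\alpha-1+\beta)}{\alpha-1+\gamma}$ |
| Gaussian, $\beta\le1$ | $\frac{\alpha-1}{\alpha}$ | $\frac{\alpha-1+\beta}{\alpha}$ |

The rates in the two middle rows are sharp up to constants. Those in the last row are sharp up to a factor $m^{o(1)}$.

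### 1.2 Related work

To our knowledge, (2) is the best published rate for rainbow networks. Its proof identifies (1) with the squared Bures–Wasserstein distance between two kernel operators, and propagates this error through the layers using the Lipschitz property of $\sigma$. For this distance, see Bhatia, Jain and Lim (2019) and Masarotto, Panaretos and Zemel (2019). We also propagate errors layer by layer, but in a Schatten norm matched to the next weight covariance.

Other work on rainbow networks and on Procrustes distances asks different questions. Schröder et al. (2024) study the test error of a trained readout in a proportional limit. Pospisil et al. (2024) estimate the distance between two fixed representations from sampled inputs.

Random features are better understood when no rotation is involved. Bach (2017) and Rudi and Rosasco (2017) obtain fast rates when the readout is fitted to the target. Sriperumbudur and Sterge (2022) analyze kernel PCA by mapping the exact and the random feature spaces into $L^2(\mu)$, where the random kernel operator becomes an empirical covariance operator of i.i.d. functions. We use that representation. These results do not control a single isometry that must serve all readouts at once.

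Eldan, Mikulincer and Schramm (2021), Klukowski (2022) and Favaro et al. (2025) bound the distance between the *law* of a network with random readout and a Gaussian process. Here the limit is a deterministic function, and the weights of different layers are dependent.

The quadratic form (3) below is the Bures $\chi^2$ form of Braunstein and Caves (1994). Its comparison with (1) is an operator version of the classical comparison between the Hellinger and Le Cam distances, and is closely related to Fuchs and Caves (1995). Cape (2020) studies how the optimality of the Procrustes solution depends on the norm. The classical operator inequalities that we need are stated in Appendix B.

## 2 Definitions & Notation

All Hilbert spaces are real and separable, and $G:=L^2(\mu)$. The operator $u\otimes v$ maps $z$ to $\langle v,z\rangle u$. The Schatten norm $\|F\|_p$ is the $\ell^p$ norm of the singular values of $F$. Thus $p=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms. We write $F\succeq0$ if $F$ is self-adjoint and positive.

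We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the widths, and $a\asymp b$ if also $b\lesssim a$. For $1<p<\infty$, $c_p=C_0p^2/(p-1)\ge1$ denotes the constant in Theorem B.2.

For trace-class operators $D=D^*$ and $W\succeq0$, define
$$\chi^2(D\,|\,W):=\sup_Z\big\{2\operatorname{tr}(DZ)-\operatorname{tr}(WZ^2)\big\},\tag{3}$$
where $Z$ ranges over bounded self-adjoint operators. Equivalently, it is the least $c$ such that $(\operatorname{tr}DZ)^2\le c\operatorname{tr}(WZ^2)$ for all such $Z$.

A *weight* $w$ on $H$ is a bounded linear map $z\mapsto\langle w,z\rangle$ from $H$ into the square-integrable random variables. Square-integrable random vectors and white Gaussian noise are both weights. The uncentered covariance $C$ is defined by $\langle z,Cz\rangle=\mathbb E\langle w,z\rangle^2$. If $z$ is random, square integrable and independent of $w$, we define $\langle w,z\rangle$ by expanding $z$ in an orthonormal basis. The series converges in mean square.

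## 3 Variants of Rainbow Networks: Infinite and Finite Width

This section recalls the model of Guth et al. (2024). We let the activation function depend on the layer, which allows for biases.

### 3.1 Infinite-Width Networks

Let $\mu$ be a probability measure on $H_0=\mathbb R^{d_0}$ and put $\phi_0(x)=x$. For $1\le j\le J$, let $w_j$ be a weight on $H_{j-1}$ with covariance $C_j$. The *neuron* of layer $j$ is the random function
$$g^{(j)}=\sigma_j(\langle w_j,\phi_{j-1}(\cdot)\rangle)\in G.$$
The layer itself is a measurable map $\phi_j:H_0\to H_j$ such that
$$\langle\phi_j(x),\phi_j(x')\rangle=\mathbb E\,g^{(j)}(x)g^{(j)}(x').$$
By adding unused coordinates, we take $H_j$ to be infinite dimensional for $j\ge1$. The output is $f=\langle\theta,\phi_J(\cdot)\rangle$, where $\|\theta\|\le1$.

Let $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$ be the eigenvalues of the kernel operator $T_j=\mathbb E\,g^{(j)}\otimes g^{(j)}$. Fix $\kappa<\infty$ and $1<q<\infty$, and put $\gamma=1-1/q$. We use the following assumptions.

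- $(A_1)$ $\int\|x\|^2d\mu\le\kappa$. Each $\sigma_j$ is $\kappa$-Lipschitz, with $|\sigma_j(0)|\le\kappa$.
- $(A_2)$ $(\mathbb E|\langle w_j,z\rangle|^{2q})^{1/q}\le\kappa\|z\|^2$ for all $j$ and $z$.
- $(A_3)$ $\lambda_{j,i}\le\kappa i^{-\alpha_j}$ for all $i$ and $j$, where $\alpha_j\ge1$.
- $(A_4)$ $\|C_{j+1}\|_{1/\beta_j}\le\kappa$ for $1\le j<J$, where $0\le\beta_j\le\gamma$.

The setting of (2) is $q=2$ and $\beta_j=0$. When $\alpha_j=1$ and $\beta_j=0$, the last two assumptions follow from the first two after enlarging $\kappa$.

### 3.2 Finite-Width Networks

Fix widths $d_1,\dots,d_J$ and mutually independent copies $(w_{j,i})_{i\le d_j}$ of the weights. Starting from $\widehat z_0(x)=x$, define
$$\widehat\phi_j(x)=d_j^{-1/2}\big(\sigma_j(\langle w_{j,i},\widehat z_{j-1}(x)\rangle)\big)_{i\le d_j},\qquad \widehat z_j=A_j\widehat\phi_j.$$
Here $A_j$ solves (1) for the pair $(\widehat\phi_j,\phi_j)$. Ties are broken by any measurable rule that depends only on this pair. The output is $\widehat f=\langle\theta,\widehat z_J(\cdot)\rangle$. We study the representation and output errors
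$$\mathsf{Rep}_j=\mathbb E\int\|\widehat z_j-\phi_j\|^2d\mu,\qquad \mathsf{Out}=\mathbb E\int(\widehat f-f)^2d\mu.$$

Define $\Phi_j:H_j\to G$ by $\Phi_ju=\langle u,\phi_j(\cdot)\rangle$, and define $\widehat\Phi_j:\mathbb R^{d_j}\to G$ in the same way. The *residual* $R_j=\widehat\Phi_jA_j^*-\Phi_j$ satisfies
$$\mathsf{Rep}_j=\mathbb E\|R_j\|_2^2,\qquad\mathsf{Out}=\mathbb E\|R_J\theta\|^2\le\mathbb E\|R_J\|_\infty^2.$$
The rotation is chosen to minimize only the Hilbert–Schmidt norm of the residual. The following result, proved in Section 6.1, shows that it also nearly minimizes the higher Schatten norms.

**Proposition 1.** *Let $\Phi:H\to G$ be Hilbert–Schmidt, with $\dim H=\infty$, and let $\widehat\Phi:\mathbb R^m\to G$ be linear. Let the isometry $A$ minimize $\|\widehat\Phi A^*-\Phi\|_2$. Then the following hold:*

*(i) $\Phi^*\widehat\Phi A^*\succeq0$.*

*(ii) For every isometry $A':\mathbb R^m\to H$ and every $1<s<\infty$,*
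$$\|\widehat\Phi A^*-\Phi\|_{2s}\le6c_s\,\|\widehat\Phi A'^*-\Phi\|_{2s}.$$

## 4 Width vs. Accuracy Trade-off

Sections 4.1 and 4.2 treat one layer whose input is exact. In those sections, $g$ is any random element of $G$ with $0<\tau:=\mathbb E\|g\|^2<\infty$, and $g_1,\dots,g_m$ are independent copies of it. Put
$$T=\mathbb E\,g\otimes g,\qquad\widehat T=\frac1m\sum_{i=1}^mg_i\otimes g_i,\qquad\widehat\Phi a=\frac1{\sqrt m}\sum_{i=1}^ma_ig_i.$$
Let $(\lambda_i)$ be the decreasing eigenvalues of $T$, and let $\Phi$ satisfy $\Phi\Phi^*=T$. With $A$ as in Proposition 1, put
$$R=\widehat\Phi A^*-\Phi,\qquad\mathcal E_m(g)=\mathbb E\|R\|_2^2.$$

### 4.1 Alignment Error of One Layer

Define the ridge leverage function $\ell(t)=\langle g,(T+tI)^{-1}g\rangle$ for $t>0$. Its mean is the effective dimension $\mathcal N(t)=\operatorname{tr}\,T(T+tI)^{-1}$. The following result is proved in Section 6.2.

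**Theorem 2.** *Define*
$$\mathcal I_m(g)=\frac1m\,\mathbb E\int_0^\infty\frac{t^2\,\ell'(t)^2}{(1+\ell(t)/m)^4}\,dt.$$
*For every $g$ and every $m\ge1$, the following hold:*

*(i)* $\ \dfrac25\,\mathcal I_m(g)\le\mathcal E_m(g)+\dfrac\tau m\le15\,\mathcal I_m(g)$.

*(ii)* $\ \mathcal E_m(g)\ge\dfrac{(\tau-\lambda_1)^2}{8\tau m}$.

By (ii), the term $\tau/m$ in (i) changes only the constants, unless one eigenvalue carries almost all of the trace. The next corollary, proved in Section 6.3, gives the fastest rate that a polynomially decaying spectrum allows.

**Corollary 3 (Polynomial decay of eigenvalues, best case).** *Suppose $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. For $m\ge2$, put*
$$r_m=\begin{cases}m^{1-\alpha},&\alpha<2,\\ m^{-1}\log m,&\alpha=2,\\ m^{-1},&\alpha>2.\end{cases}$$
*Then $\mathcal E_m(g)\gtrsim r_m$. If also $\mathbb E\,\ell(t)^2\lesssim\mathcal N(t)^2$ uniformly in $t$, then $\mathcal E_m(g)\asymp r_m$.*

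*Remark 1.* The last condition holds for ReLU neurons with standard Gaussian weights and inputs uniform on the sphere. In that case, homogeneity and rotation invariance give $\ell(t)=\|w\|^2\mathcal N(t)/d_0$. The slower rates below arise when a few neurons carry most of the leverage.

### 4.2 Schatten Norms

The next result, proved in Section 6.4, does not involve the spectrum of $T$.

**Theorem 4.** *Let $1<q<\infty$ and $M_q=(\mathbb E\|g\|^{2q})^{1/q}<\infty$. There is a constant $K_q$, depending only on $q$, such that*
$$\big(\mathbb E\|R\|_{2q}^{2q}\big)^{1/q}\le K_q\,M_q\,m^{-(1-1/q)}.$$

For $\alpha\ge1$ and $0\le\beta\le\gamma$, define
$$\eta(\alpha,\beta)=\gamma\,\frac{\alpha-1+\beta}{\alpha-1+\gamma}.$$
The following corollary is proved in Section 6.5.

**Corollary 5 (Polynomial decay of eigenvalues, worst case).** *Suppose $M_q<\infty$ and $\lambda_i\le\kappa i^{-\alpha}$. For $0\le\beta\le\gamma$,*
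$$\mathbb E\|R\|_{2/(1-\beta)}^2\lesssim m^{-\eta(\alpha,\beta)}.$$
*The constant depends only on $q$, $\alpha$, $\kappa$ and an upper bound for $M_q$.*

*Remark 2.* The case $q=2$, $\beta=0$ can also be derived from the inequality $\|R\|_2^2\le\|\widehat T-T\|_1$, a consequence of Powers and Størmer (1970). That route cannot give an exponent above $1/2$, and it gives no better rate for the output than for the layer.

### 4.3 Deep Networks

The following result is proved in Section 6.6.

**Theorem 6.** *Suppose $(A_1)$–$(A_4)$ hold, and put $\Delta_j=\sum_{1\le l<j}d_l^{-\eta(\alpha_l,\beta_l)}$. For all widths and all $j\le J$, the following hold:*

*(i)* $\ \mathsf{Rep}_j\lesssim d_j^{-\eta(\alpha_j,0)}+\Delta_j$.

*(ii)* $\ \mathsf{Out}\le\mathbb E\|R_J\|_\infty^2\lesssim d_J^{-\gamma}+\Delta_J$.

*(iii)* $\ \big(\mathsf{Rep}_j^{1/2}-\mathcal E_{d_j}(g^{(j)})^{1/2}\big)^2\lesssim\Delta_j$.

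*The constants depend only on $\kappa$, $q$, $J$, $(\alpha_j)$ and $(\beta_j)$.*

To state that these rates are sharp, we define two classes of networks of depth $J$. Both allow any input dimension and have $\alpha_j=\alpha$ and $\beta_j=\beta$.

- $\mathcal F_q(\alpha,\beta)$ consists of the networks that satisfy $(A_1)$–$(A_4)$ with $\kappa=4q$.
- $\mathcal F_{\rm G}(\alpha,\beta)$ consists of the networks with centered Gaussian weights and $\|C_1\|_\infty\le2$ that satisfy $(A_1)$, $(A_3)$ and $(A_4)$ with $\kappa=2$. Here any $\beta\in[0,1]$ is allowed.

The next theorem is proved in Section 6.7.

**Theorem 7.** *Let $\alpha\ge1$, let $1\le j\le J$, and let all widths equal $m$. Then the following hold:*

*(i)* $\ \displaystyle\sup_{\mathcal F_q(\alpha,0)}\mathsf{Rep}_j\asymp m^{-\eta(\alpha,0)}$.

*(ii) For $0\le\beta\le\gamma$,*
$$\sup_{\mathcal F_q(\alpha,\beta)}\mathsf{Out}\asymp\begin{cases}m^{-\gamma},&J=1,\\ m^{-\eta(\alpha,\beta)},&J\ge2.\end{cases}$$

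*(iii) As $m\to\infty$,*
$$\sup_{\mathcal F_{\rm G}(\alpha,0)}\mathsf{Rep}_j=m^{-\frac{\alpha-1}\alpha+o(1)}.$$
*If $J\ge2$ and $0\le\beta\le1$, then also*
$$\sup_{\mathcal F_{\rm G}(\alpha,\beta)}\mathsf{Out}=m^{-\frac{\alpha-1+\beta}\alpha+o(1)}.$$

*All the lower bounds are attained by ReLU networks, with a first-layer bias in (iii).*

*Remark 3.* (i) For $q=2$ we have $\eta(\alpha,0)=(\alpha-1)/(2\alpha-1)$. The exponent suggested by Guth et al. (2024) is therefore attained, and it cannot be improved under their assumptions.

(ii) Since $\eta(\alpha,\gamma)=\gamma$, the kernel spectra do not affect the output rate once the weight covariances decay fast enough. Four moments and Hilbert–Schmidt covariances give $\mathsf{Out}\lesssim m^{-1/2}$. Gaussian weights with trace-class covariances give $\mathsf{Out}\le m^{-1+o(1)}$. By contrast, the rank bound $\mathsf{Rep}_j\ge\sum_{i>m}\lambda_{j,i}$ always holds, so slowly decaying spectra force the layers to converge slowly.

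(iii) In the Gaussian trace-class case, suppose that $\lambda_{j,i}\gtrsim i^{-\alpha}$ for some $1<\alpha<2$. Then the rank bound and Theorem 6(iii) give $\mathsf{Rep}_j=(1+o(1))\,\mathcal E_m(g^{(j)})$. The error inherited from earlier layers is negligible, and Theorem 2 determines the rate of each such deep network.

## 5 Discussion

We determined the worst-case rates at which rainbow networks approach their infinite-width limits. The rate of a layer is set by its spectrum and by how unevenly the leverage is spread over its neurons. The next layer sees this error only through its own weight covariance, which is why the output can converge faster than the representations.

Some questions remain open.

(i) For Gaussian weights we found the exponents but not the lower-order factors. The hard Gaussian example also uses a bias, and bias-free ReLU networks might converge faster.

(ii) The lower bounds in Theorem 7 use input dimensions that grow with $m$. For a fixed network, Theorem 2 reduces the one-layer question to a computation of leverage functions, which may itself be difficult.

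(iii) The constants in Theorem 6 may grow exponentially with the depth.

Our results concern the rainbow model itself. They do not address when training produces a network that follows this model.

## 6 Proofs

### 6.1 Proof of Proposition 1

*(i)* The isometry $A$ maximizes $\operatorname{tr}(\Phi^*\widehat\Phi A^*)$. By the singular value decomposition, the maximum is $\|\Phi^*\widehat\Phi\|_1$. Hence $M=\Phi^*\widehat\Phi A^*$ satisfies $\operatorname{tr}M=\|M\|_1$. Write $M=\sum_is_i\,u_i\otimes v_i$ in its singular value decomposition, with $s_i>0$. Then $\sum_is_i\langle u_i,v_i\rangle=\sum_is_i$, which forces $u_i=v_i$.

*(ii)* By (i), Lemma A.2 applies to $X=\widehat\Phi A^*$ and $Y=\Phi$, with $D$ and $W$ as defined in Appendix A. Put $X'=\widehat\Phi A'^*$, $R'=X'-Y$ and $N=\frac12(X'+Y)R'^*$. Since $X'X'^*=XX^*$, we have $N+N^*=D$ and
$$\langle u,Nv\rangle^2\le\tfrac14\|(X'+Y)^*u\|^2\|R'^*v\|^2\le\langle u,Wu\rangle\,\big\langle v,\tfrac12R'R'^*v\big\rangle.$$
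The lemma, with $\Gamma=\frac12R'R'^*$, gives the result with constant $8c_s/\sqrt2\le6c_s$. ∎

### 6.2 Proof of Theorem 2

Put $D=\widehat T-T$ and $W=\widehat T+T$. Proposition 1(i) and Lemma A.1 give
$$\|R\|_2^2\le\chi^2(D\,|\,W)\le2\|R\|_2^2.\tag{4}$$
We compare $\mathcal E_m=\mathcal E_m(g)$ with $\mathcal W=\mathbb E\,\omega(g)$, where
$$\omega(g)=\chi^2(g\otimes g\,|\,mT+g\otimes g)=\sup_Z\big\{2\langle g,Zg\rangle-\|Zg\|^2-m\operatorname{tr}(TZ^2)\big\}.\tag{5}$$
The supremum may be restricted to the countable set $\mathcal Z$ of finite symmetric rational matrices in a fixed basis. Indeed, the finite sections of a bounded operator are uniformly bounded and converge to it strongly.

*Upper bound.* Consider the direct sum of the space of Hilbert–Schmidt operators and $G$. Let $(B,b)$ be the orthogonal projection of $(0,g)$ onto the closure of the subspace $\{(\sqrt m\,ZT^{1/2},Zg):Z=Z^*\}$. This closure is generated by $Z\in\mathcal Z$, so $(B,b)$ is a measurable function of $g$. By construction,
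$$\omega(g)=\|B\|_2^2+\|b\|^2\le\|g\|^2,$$
and for every $Z$,
$$\langle g,Zg\rangle=\sqrt m\,\langle B,ZT^{1/2}\rangle+\langle b,Zg\rangle.$$
Let $(B_i,b_i)$ correspond to $g_i$, and put $\overline B=m^{-1/2}\sum_i(B_i-\mathbb EB)$. For every $Z$,
$$\begin{aligned}\operatorname{tr}(DZ)&=\langle\overline B,ZT^{1/2}\rangle-\mathbb E\langle b,Zg\rangle+\frac1m\sum_i\langle b_i,Zg_i\rangle\\&\le\Big(\|\overline B\|_2+\sqrt{\mathbb E\|b\|^2}\Big)\sqrt{\operatorname{tr}(TZ^2)}+\Big(\frac1m\sum_i\|b_i\|^2\Big)^{1/2}\sqrt{\operatorname{tr}(\widehat TZ^2)}.\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$\chi^2(D\,|\,W)\le2\|\overline B\|_2^2+2\,\mathbb E\|b\|^2+\frac1m\sum_i\|b_i\|^2.$$
Since $\mathbb E\|\overline B\|_2^2\le\mathbb E\|B\|_2^2$, (4) gives $\mathcal E_m\le3\mathcal W$. Taking $Z=I/(m+1)$ in (5) gives $\mathcal W\ge\tau/(m+1)$. Therefore
$$\mathcal E_m+\tau/m\le5\mathcal W.\tag{6}$$

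*Lower bound.* Let $Z(g)$ be a measurable, uniformly bounded function with self-adjoint values. Put $\overline Z=\mathbb EZ(g)$ and $Z^\circ=Z-\overline Z$, and define
$$a=\mathbb E\langle g,Z(g)g\rangle,\qquad v=\mathbb E\|Z(g)g\|^2+m\,\mathbb E\operatorname{tr}(TZ(g)^2).$$
We test $D$ against $\mathbf Z=\sum_iZ^\circ(g_i)$. By independence, $\mathbb E\operatorname{tr}(D\mathbf Z)=a-\operatorname{tr}(T\overline Z)$ and
$$\begin{aligned}\mathbb E\operatorname{tr}(W\mathbf Z^2)&=(2m-1)\,\mathbb E\operatorname{tr}(TZ^\circ(g)^2)+\mathbb E\|Z^\circ(g)g\|^2\\&\le(2m-1)\big[\mathbb E\operatorname{tr}(TZ(g)^2)-\operatorname{tr}(T\overline Z^2)\big]+2\,\mathbb E\|Z(g)g\|^2+2\operatorname{tr}(T\overline Z^2)\\&\le2v.\end{aligned}$$
The last step uses $0\le\operatorname{tr}(T\overline Z^2)\le\mathbb E\operatorname{tr}(TZ(g)^2)$. By (4) and the Cauchy–Schwarz inequality,
$$a-\operatorname{tr}(T\overline Z)\le2\sqrt{\mathcal E_m\,v}.\tag{7}$$
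Also $\operatorname{tr}(T\overline Z)\le(\tau\operatorname{tr}T\overline Z^2)^{1/2}\le\sqrt{\tau v/m}$. Hence
$$2a-v\le\big(2\sqrt{\mathcal E_m}+\sqrt{\tau/m}\big)^2\le5(\mathcal E_m+\tau/m).$$
Enumerate $\mathcal Z$ starting with $0$, and let $Z(g)$ maximize (5) among its first $n$ elements. By monotone convergence, $2a-v\to\mathcal W$ as $n\to\infty$. Therefore
$$\mathcal W\le5(\mathcal E_m+\tau/m).\tag{8}$$

*Evaluation of $\mathcal W$.* Let $S=T+g\otimes g/m$ have eigenvalues $(s_i)$, and let $(y_i)$ be the coordinates of $g$ in its eigenbasis. Note that $y_i=0$ whenever $s_i=0$. Maximizing (5) entry by entry gives
$$\omega(g)=\frac1m\sum_{i,k}\frac{2y_i^2y_k^2}{s_i+s_k}.$$
For $s,s'>0$, we have $t(t+s+s')\le(s+t)(s'+t)\le(t+\frac{s+s'}2)^2$. Therefore
$$\frac2{3(s+s')}\le\int_0^\infty\frac{t^2\,dt}{(s+t)^2(s'+t)^2}\le\frac1{s+s'}.$$
So $m\,\omega(g)$ lies between $2$ and $3$ times $\int_0^\infty t^2\|(S+tI)^{-1}g\|^4dt$. The Sherman–Morrison formula gives
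$$(S+tI)^{-1}g=\frac{(T+tI)^{-1}g}{1+\ell(t)/m},$$
and $\|(T+tI)^{-1}g\|^2=-\ell'(t)$. Thus $2\mathcal I_m\le\mathcal W\le3\mathcal I_m$. Together with (6) and (8), this proves (i).

For (ii), take $Z(g)=\operatorname{sign}(g\otimes g-T)$ in (7). The left side equals $\mathbb E\|g\otimes g-T\|_1$. This is at least $\tau-\lambda_1$, because $g\otimes g$ has rank at most one. The claim follows since $v\le(m+1)\tau\le2m\tau$. ∎

### 6.3 Proof of Corollary 3

*Upper bound.* Since $|t\ell'(t)|\le\ell(t)$, we have
$$\mathcal I_m\le\int_0^\infty\min\{m,\ \mathbb E\,\ell(t)^2/m\}\,dt.$$
Using $\mathcal N(t)\lesssim\min\{t^{-1/\alpha},t^{-1}\}$, we obtain
$$\mathcal I_m\lesssim m^{1-\alpha}+\frac1m\int_{m^{-\alpha}}^1t^{-2/\alpha}\,dt+\frac1m\lesssim r_m.$$

*Lower bound.* For $r\ge0$, let $P_r$ project onto the eigenvectors of $T$ with indices in $[2^r,2^{r+1})$. Put $\tau_r=\operatorname{tr}(TP_r)$ and $u_r=P_rg/\|P_rg\|$, with $0/0=0$. In (5), take
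$$Z=\sum_rz_r\,u_r\otimes u_r,\qquad z_r=\frac{\tau_r}{m\lambda_{2^r}+\tau_r}.$$
This gives
$$\mathcal W\ge\sum_r\frac{\tau_r^2}{m\lambda_{2^r}+\tau_r}\asymp\sum_r\frac{2^{r(2-\alpha)}}{m+2^r}\asymp r_m.$$
Apply (8), and use Theorem 2(ii) to absorb $\tau/m$. ∎

### 6.4 Proof of Theorem 4

We construct the operators required by Lemma A.2 for two independent samples, and then average over the second sample.

Let $(g_i')$ be an independent copy of $(g_i)$, with empirical operator $\widehat T'$. Put $S=\widehat T+\widehat T'$. We work on the finite-dimensional range of $S$ and extend operators by zero. On this range, the map $\mathcal L(F)=SF+FS$ is invertible. It commutes with left and right multiplication by powers of $S$. Define
$$B=S^{1/2}\mathcal L^{-1}(\widehat T-\widehat T'),\qquad N=S^{1/2}B.$$
Then $N+N^*=\widehat T-\widehat T'$ and $|\langle u,Nv\rangle|\le\|S^{1/2}u\|\,\|Bv\|$.

*Moments of $B$.* Put $h_i=g_i/\sqrt m$ and $v_i=S^{-1/2}h_i$. We have $B=\sum_i(B_i-B_i')$, where
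$$B_i=S^{1/2}\mathcal L^{-1}(h_i\otimes h_i)=S\,\mathcal L^{-1}(v_i\otimes h_i)=S^{1/2}\mathcal L^{-1}(h_i\otimes v_i)\,S^{1/2},\tag{9}$$
and $B_i'$ is defined in the same way from $g_i'$. Exchanging $g_i$ and $g_i'$ preserves both $S$ and the joint law. So, with independent random signs $\epsilon_i$,
$$\big(\mathbb E\|B\|_{2q}^{2q}\big)^{1/2q}\le2\Big(\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_{2q}^{2q}\Big)^{1/2q}.\tag{10}$$

Let $\Lambda=\sum_i\|h_i\|^2v_i\otimes v_i$. The block row with entries $v_i\otimes h_i$ and the block column with entries $h_i\otimes v_i$ both have Schatten $2q$-norm $\|\Lambda\|_q^{1/2}$.

Apply Theorem B.2(i) to the block row with entries $\mathcal L^{-1}(v_i\otimes h_i)$, with $S$ on the left and $\operatorname{diag}(S,\dots,S)$ on the right. Apply Theorem B.2(ii) to the block column with entries $\mathcal L^{-1}(h_i\otimes v_i)$, with these two operators exchanged. By the last two expressions in (9),
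$$\Big\|\sum_iB_iB_i^*\Big\|_q\le c_{2q}^2\|\Lambda\|_q,\qquad\Big\|\sum_iB_i^*B_i\Big\|_q\le\frac14\|\Lambda\|_q.$$
The matrix $V$ with columns $v_i$ is a contraction, since $VV^*=S^{-1/2}\widehat TS^{-1/2}\preceq I$. As $\Lambda=V\operatorname{diag}(\|h_i\|^2)V^*$, it follows that
$$\mathbb E\|\Lambda\|_q^q\le\sum_i\mathbb E\|h_i\|^{2q}=m^{1-q}M_q^q.$$
Applying Theorem B.3 in (10), conditionally on both samples, gives
$$\big(\mathbb E\|B\|_{2q}^{2q}\big)^{1/q}\le Cq\,c_{2q}^2M_q\,m^{-\gamma}.\tag{11}$$

*Averaging.* Let $\mathbb E'$ denote expectation over the second sample. By (11), the operators $\overline N=\mathbb E'N$ and $\Gamma=\mathbb E'B^*B$ are well defined almost surely. We have $\overline N+\overline N^*=\widehat T-T$. By the Cauchy–Schwarz inequality,
$$\langle u,\overline Nv\rangle^2\le\langle u,(\widehat T+T)u\rangle\,\langle v,\Gamma v\rangle.$$
Lemma A.2 and Jensen's inequality give
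$$\|R\|_{2q}^{2q}\le(8c_q)^{2q}\|\Gamma\|_q^q\le(8c_q)^{2q}\,\mathbb E'\|B\|_{2q}^{2q}.$$
Taking expectations and using (11) proves the theorem, with $K_q=64Cq\,c_q^2c_{2q}^2$. ∎

### 6.5 Proof of Corollary 5

First take $\beta=0$. If $\alpha=1$, the claim follows from $\mathbb E\|R\|_2^2\le4\tau\le4M_q$. If $\alpha>1$, let $P$ project onto the top $k$ eigenvectors of $T$. Hölder's inequality gives $\|PR\|_2^2\le k^\gamma\|R\|_{2q}^2$. Also
$$\mathbb E\|(I-P)R\|_2^2\le2\,\mathbb E\operatorname{tr}\big((I-P)(\widehat T+T)\big)=4\sum_{i>k}\lambda_i.$$
By Theorem 4, $\mathbb E\|R\|_2^2\lesssim(k/m)^\gamma+k^{1-\alpha}$. The choice $k=\lceil m^{\gamma/(\alpha-1+\gamma)}\rceil$ gives the rate $m^{-\eta(\alpha,0)}$.

For general $\beta$, put $\vartheta=\beta/\gamma$. Applying Hölder's inequality to the singular values and then to the expectation yields
$$\mathbb E\|R\|_{2/(1-\beta)}^2\le\big(\mathbb E\|R\|_2^2\big)^{1-\vartheta}\big(\mathbb E\|R\|_{2q}^2\big)^{\vartheta}.$$
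Finally, $(1-\vartheta)\eta(\alpha,0)+\vartheta\gamma=\eta(\alpha,\beta)$. ∎

### 6.6 Proof of Theorem 6

By Minkowski's integral inequality, $(A_1)$ and $(A_2)$,
$$\int\|\phi_j\|^2d\mu=\mathbb E\|g^{(j)}\|^2\le\big(\mathbb E\|g^{(j)}\|^{2q}\big)^{1/q}\le2\kappa^2+2\kappa^3\int\|\phi_{j-1}\|^2d\mu.$$
By induction, the moment $M_q$ of every layer is bounded in terms of $\kappa$ and $J$.

Let $\widetilde\Phi_j$ be the operator obtained by applying the weights $w_{j,i}$ to the exact input $\phi_{j-1}$. Let $\widetilde A_j$ and $\widetilde R_j$ be its Procrustes rotation and residual. Corollary 5 applies to $\widetilde R_j$.

Put $E_j=\widehat\Phi_j-\widetilde\Phi_j$, so that $E_1=0$. The weights of layer $j+1$ are independent of $\widehat z_j$. The Lipschitz property, Hölder's inequality and $(A_4)$ therefore give
$$\begin{aligned}\mathbb E\|E_{j+1}\|_2^2&\le\kappa^2\,\mathbb E\int\big\|C_{j+1}^{1/2}(\widehat z_j-\phi_j)\big\|^2d\mu\\&=\kappa^2\,\mathbb E\operatorname{tr}(C_{j+1}R_j^*R_j)\le\kappa^3\,\mathbb E\|R_j\|_{2/(1-\beta_j)}^2.\end{aligned}\tag{12}$$

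We have $\widehat\Phi_j\widetilde A_j^*-\Phi_j=\widetilde R_j+E_j\widetilde A_j^*$. Fix $b\in[0,\gamma]$ and compare $A_j$ with $\widetilde A_j$. Use the optimality of $A_j$ if $b=0$, and Proposition 1(ii) with $s=1/(1-b)$ otherwise. This gives
$$\mathbb E\|R_j\|_{2/(1-b)}^2\lesssim\mathbb E\|\widetilde R_j\|_{2/(1-b)}^2+\mathbb E\|E_j\|_2^2\lesssim d_j^{-\eta(\alpha_j,b)}+\mathbb E\|E_j\|_2^2.\tag{13}$$
Taking $b=\beta_j$ and using (12), we obtain $\mathbb E\|E_j\|_2^2\lesssim\Delta_j$ by induction. Parts (i) and (ii) now follow from (13) with $b=0$ and $b=\gamma$.

Both $\|R_j\|_2$ and $\|\widetilde R_j\|_2$ are minima over isometries, so they differ by at most $\|E_j\|_2$. Minkowski's inequality then gives (iii). ∎

### 6.7 Proof of Theorem 7

*Upper bounds.* Parts (i) and (ii) follow from Theorem 6, since $\eta(\alpha,\beta)\le\gamma$. A network in $\mathcal F_{\rm G}(\alpha,\beta)$ belongs to $\mathcal F_q(\alpha,\min\{\beta,\gamma\})$ for every $q$, because $(\mathbb E|\xi|^{2q})^{1/q}\le2q-1$ for a standard Gaussian $\xi$. Letting $q\to\infty$ gives the upper bounds in (iii).

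*Lower bounds.* We use a first layer in which few neurons are active. Its aligned representation has low rank, and so it cannot place each input on its own coordinate. The second layer reads only a few coordinates and loses most of the signal.

**Step 1: a general construction.** Let $\mu$ be uniform on $k$ points $x_1,\dots,x_k$. Suppose that, for an integer $n\ge1$ and numbers $\rho\ge0$ and $\nu>0$, the first-layer neuron satisfies
$$\begin{gathered}\mathbb P(g\ne0)\le n/m,\qquad\mathbb E\,g(x_s)g(x_t)=\rho+\nu\delta_{st},\\ \tau=\rho+\nu\le k^{1-\alpha},\qquad100\,n\tau\le k\nu.\end{gathered}\tag{14}$$
We claim that the network can be completed with Gaussian ReLU layers so that
$$\mathsf{Rep}_1\ge0.99\,\nu,\qquad\min\{\mathsf{Rep}_j,\mathsf{Out}\}\ge\frac nk\cdot\frac{n^{-\beta}\nu}{30}\quad\text{for }2\le j\le J.\tag{15}$$

Take $\phi_1(x_s)=\sqrt\rho\,u_0+\sqrt\nu\,u_s$, with $u_0,\dots,u_k$ orthonormal. Let $r$ be the number of nonzero neurons in the first layer, so that $\mathbb Er\le n\le k/100$. All $k$ eigenvalues of $T_1$ are at least $\nu/k$, and $\widehat\Phi_1$ has rank at most $r$. Hence $\|R_1\|_2^2\ge(k-r)\nu/k$, which proves the first claim.

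Let $\mathcal S\subset\{1,\dots,k\}$ be a set of size $n$, chosen below. Let $P_{\mathcal S}$ project onto the span of $(u_s)_{s\in\mathcal S}$, and take $w_2\sim N(0,n^{-\beta}P_{\mathcal S})$. Realize $\phi_2(x)$ as the random variable $\langle w_2,\phi_1(x)\rangle_+$ in the $L^2$ space of $w_2$, and let $\theta_2$ be the constant function $1$. Then $f=\langle\theta_2,\phi_2\rangle$ satisfies
$$f(x_s)=n^{-\beta/2}\sqrt{\nu/(2\pi)}\ \ \text{for }s\in\mathcal S,\qquad f(x_s)=0\ \ \text{otherwise}.$$
For $j\ge3$, take $w_j\sim N(0,2\,\theta_{j-1}\otimes\theta_{j-1})$ and $\phi_j=f\,\theta_j$, where $\theta_j$ is a unit vector. Put $\theta=\theta_J$.

These covariances satisfy $(A_4)$ with $\kappa=2$. Every $T_j$ has rank at most $k$ and trace at most $\tau$. So $\lambda_{j,i}\le k^{1-\alpha}/i\le i^{-\alpha}$ for $i\le k$, and $(A_3)$ holds.

Put $\widehat f_j=\langle\theta_j,\widehat z_j\rangle$. Rotations preserve norms, so conditioning layer by layer and using Jensen's inequality gives, for $j\ge2$,
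$$\mathbb E|\widehat f_j(x)|\le\mathbb E\|\widehat z_j(x)\|\le\dots\le\mathbb E\|\widehat z_2(x)\|\le n^{-\beta/2}\,\mathbb E\|P_{\mathcal S}\widehat z_1(x)\|.\tag{16}$$
The vectors $\widehat z_1(x_s)$ lie in the range of a projection $\Pi$ of rank at most $r$, and $\mathbb E\|\widehat z_1(x_s)\|^2=\tau$. Since $\sum_s\|\Pi u_s\|^2\le r$, the Cauchy–Schwarz inequality gives
$$\frac1k\sum_{s=1}^k\mathbb E|\langle u_s,\widehat z_1(x_s)\rangle|\le\frac1k\sum_{s=1}^k\mathbb E\,\|\Pi u_s\|\,\|\widehat z_1(x_s)\|\le\sqrt{n\tau/k}.$$
Now draw $\mathcal S$ uniformly, independently of the first layer, and draw $s$ uniformly from $\mathcal S$. Given $s$, every other index belongs to $\mathcal S$ with probability at most $n/k$. The remaining coordinates of $P_{\mathcal S}\widehat z_1(x_s)$ therefore have expected squared norm at most $n\tau/k$. Hence some fixed $\mathcal S$ satisfies
$$\frac1n\sum_{s\in\mathcal S}\mathbb E\|P_{\mathcal S}\widehat z_1(x_s)\|\le2\sqrt{n\tau/k}\le\sqrt\nu/5.$$
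For this set, (16) and Jensen's inequality give
$$\mathsf{Rep}_j\ge\mathbb E\int(\widehat f_j-f)^2d\mu\ge\frac nk\,n^{-\beta}\nu\Big(\frac1{\sqrt{2\pi}}-\frac15\Big)^2.$$
Since $\widehat f=\widehat f_J$, this proves (15).

**Step 2: weights with $2q$ moments.** Put
$$n=\lceil m^{\gamma/(\alpha-1+\gamma)}\rceil,\qquad p=n/m\le1,\qquad k=200n,\qquad a^2=k^{1-\alpha}/p.$$
Let $x_s=e_s\in\mathbb R^k$ and let $\sigma_1$ be the ReLU. Take $w_1=a\zeta\xi$, where $\zeta$ is Bernoulli$(p)$ and $\xi$ is independent of $\zeta$ and uniform on $\{\pm1\}^k$.

The choice of $n$ gives $n^{1-\alpha}\le p^\gamma$, so $a^2p^{1/q}=k^{1-\alpha}p^{-\gamma}\le1$. Khintchine's inequality then gives $(A_2)$. Since $g(x_s)=a\zeta(1+\xi_s)/2$, condition (14) holds with $\rho=\nu=k^{1-\alpha}/4$. The two bounds in (15) are of order
$$n^{1-\alpha}\asymp m^{-\eta(\alpha,0)}\qquad\text{and}\qquad n^{1-\alpha-\beta}\asymp m^{-\eta(\alpha,\beta)}.$$
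This proves (i), and (ii) for $J\ge2$.

For $J=1$, take the constant input $x=1\in\mathbb R$ and $w_1=p^{-1/(2q)}\zeta$, now with $p=1/(2m)$. With $\theta$ parallel to $\phi_1$, we have $f^2=p^\gamma$. With probability at least $1/2$ no neuron is active, and then $\widehat f=0$. Hence $\mathsf{Out}\ge\frac12(2m)^{-\gamma}$.

**Step 3: Gaussian weights.** Let $m$ be large and put
$$L=\log m,\quad n=\lceil m^{1/\alpha}\rceil,\quad p=n/m,\quad k=n\lceil8000L^6\rceil,\quad a^2=\frac{k^{1-\alpha}}{5L^2p}\le1.$$
Let $w_1=(\xi_0,\dots,\xi_k)$ be standard Gaussian. Define $h$ by $\mathbb P(\xi_0>h-1/L)=p/2$, so that $1/L\le h\le\sqrt{2L}+1$. Take $x_s=a(e_0+L^{-2}e_s)$ and $\sigma_1(u)=(u-ah)_+$. Then
$$g(x_s)=a(\xi_0+L^{-2}\xi_s-h)_+.$$
If $g\ne0$, then either $\xi_0>h-1/L$ or $\xi_s>L$ for some $s\ge1$. So
$$\mathbb P(g\ne0)\le p/2+ke^{-L^2/2}\le p.$$
Splitting according to whether $\xi_0+L^{-2}\xi_s$ exceeds $2L$ gives $\tau\le5a^2L^2p=k^{1-\alpha}$.

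Given $\xi_0$, the values $g(x_s)$ are i.i.d. Their second moments therefore have the form in (14), with $\nu=\mathbb E\operatorname{Var}(g(x_s)\,|\,\xi_0)$. On the event $\xi_0>h$, Gaussian integration by parts gives $\operatorname{Cov}(g(x_s),\xi_s\,|\,\xi_0)\ge a/(2L^2)$. On this event the conditional variance is thus at least $a^2/(4L^4)$.

The Gaussian hazard rate at $u\ge0$ is at most $u+1$. Hence
$$\mathbb P(\xi_0>h)\ge\tfrac p2\,e^{-(h+1)/L}\ge p/4.$$
It follows that $\nu\ge a^2p/(16L^4)=k^{1-\alpha}/(80L^6)$, and (14) holds. Up to powers of $L$, the bounds in (15) are $m^{-(\alpha-1)/\alpha}$ and $m^{-(\alpha-1+\beta)/\alpha}$. This proves (iii). ∎

## Appendix A: Technical Results

In this appendix, $X,Y:H\to G$ are Hilbert–Schmidt operators with $Y^*X\succeq0$. We write
$$R=X-Y,\qquad P=X+Y,\qquad\Omega=PP^*,$$
$$D=XX^*-YY^*,\qquad W=XX^*+YY^*.$$

**Lemma A.1.** *There is a self-adjoint contraction $K$ on $G$ such that*
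$$R=KP,\qquad2D=K\Omega+\Omega K,\qquad2W=\Omega+K\Omega K.\tag{A.1}$$
*Moreover, $\|R\|_2^2\le\chi^2(D\,|\,W)\le2\|R\|_2^2$.*

*Proof.* We have $P^*P-R^*R=4Y^*X\succeq0$. Hence $Pu\mapsto Ru$ extends to a contraction from the closure of the range of $P$ into $G$. This contraction is symmetric, because $P^*R=X^*X-Y^*Y$ is self-adjoint. Theorem B.1 provides $K$. The other two identities follow from $2D=RP^*+PR^*$ and $2W=PP^*+RR^*$.

By (A.1), $\operatorname{tr}(DK)=\|R\|_2^2$ and
$$\operatorname{tr}(WK^2)=\tfrac12\big(\|R\|_2^2+\|KR\|_2^2\big)\le\|R\|_2^2.$$
Taking $Z=K$ in (3) gives the lower bound. For the upper bound, every self-adjoint $Z$ satisfies $\operatorname{tr}(DZ)=\langle R,ZP\rangle$ and $\|ZP\|_2^2=\operatorname{tr}(\Omega Z^2)\le2\operatorname{tr}(WZ^2)$. ∎

**Lemma A.2.** *Let $1<s<\infty$. Suppose that bounded operators $N$ and $\Gamma\succeq0$ on $G$ satisfy $N+N^*=D$ and*
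$$\langle u,Nv\rangle^2\le\langle u,Wu\rangle\langle v,\Gamma v\rangle\quad\text{for all }u,v\in G.$$
*Then $\|R\|_{2s}\le8c_s\|\Gamma\|_s^{1/2}$.*

*Proof.* Assume $\|\Gamma\|_s<\infty$. The hypothesis gives $N=W^{1/2}V\Gamma^{1/2}$ for a contraction $V$. By (A.1), $2KWK=RR^*+KRR^*K$, so $\|KW^{1/2}\|_{2s}\le\|R\|_{2s}$. Hölder's inequality yields
$$\|KN\|_s\le\|R\|_{2s}\|\Gamma\|_s^{1/2}.\tag{A.2}$$

For $\varepsilon>0$, let $E$ be the spectral projection of $K$ for either $[\varepsilon,1]$ or $[-1,-\varepsilon]$. We work on the range of $E$, where $K=\pm|K|$ is invertible. There the map $F\mapsto KF+FK$ has the inverse
$$U\mapsto\pm\int_0^\infty e^{-t|K|}Ue^{-t|K|}\,dt,$$
which preserves the Schatten classes.

Put $\Theta=ERR^*E$ and $U=2EKNE$. By (A.1),
$$K\Theta+\Theta K=2EKDKE=UK+KU^*.$$
Let $F$ solve $KF+FK=U$. Then $FK+KF^*$ solves the same equation as $\Theta$, so the two are equal. Theorem B.2(i), applied to $F^*$, gives $\|FK\|_s\le c_s\|U\|_s$. Therefore
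$$\|ER\|_{2s}^2=\|\Theta\|_s\le4c_s\|KN\|_s.$$
Letting $\varepsilon\to0$, the same bound holds for the spectral projections $E_+$ and $E_-$ of $(0,1]$ and $[-1,0)$. Since $R=KP$, we have $R^*R=R^*E_+R+R^*E_-R$. Hence $\|R\|_{2s}^2\le8c_s\|KN\|_s$, and (A.2) completes the proof. ∎

## Appendix B: Supplementary Results

This appendix states the known results used above. Their real versions follow from the complex ones by complexification.

**Theorem B.1** (Krein, 1947). *Let $G_0$ be a closed subspace of $G$. Let $K_0:G_0\to G$ be a contraction with $\langle K_0u,v\rangle=\langle u,K_0v\rangle$ for all $u,v\in G_0$. Then $K_0$ extends to a self-adjoint contraction on $G$.*

**Theorem B.2.** *Let $S,S'\succeq0$ be bounded operators on Hilbert spaces $G$ and $G'$. Let $1<p<\infty$, and let $F:G'\to G$ satisfy $\|F\|_p<\infty$. Then the following hold:*

*(i) $\|SF\|_p\le c_p\|SF+FS'\|_p$, where $c_p=C_0p^2/(p-1)$ and $C_0$ is universal.*

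*(ii) $\|S^{1/2}FS'^{1/2}\|_p\le\frac12\|SF+FS'\|_p$.*

Part (ii) is due to Bhatia and Davis (1993). Part (i) is a known consequence of Macaev's theorem, which states that block triangular truncation has norm $O(p^2/(p-1))$ on the Schatten $p$-class (Gohberg and Krein, 1970). We recall the deduction; see also Junge and Parcet (2008).

By approximation in norm, assume that $S$ and $S'$ are invertible and have finite spectra. The map $SF+FS'\mapsto SF$ multiplies the block indexed by the eigenvalues $(a,b)$ by
$$\frac a{a+b}=\mathbf 1_{a\ge b}+(1-2\cdot\mathbf 1_{a\ge b})\,\psi(\log a-\log b),\qquad\psi(u)=\frac1{1+e^{|u|}}.$$
The indicator is a triangular truncation. By Pólya's criterion, $\psi$ is the Fourier transform of a positive measure of mass $1/2$. Its multiplier is therefore an integral of the isometries $F\mapsto S^{it}FS'^{-it}$ against that measure, and has norm at most $1/2$.

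**Theorem B.3** (Noncommutative Khintchine inequality; Lust-Piquard, 1986; Pisier, 1998). *Let $2\le p<\infty$, let $B_1,\dots,B_m$ be matrices, and let $\epsilon_i$ be independent random signs. For a universal constant $C$,*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|_p^p\Big)^{1/p}\le C\sqrt p\,\max\Big\{\Big\|\sum_iB_iB_i^*\Big\|_{p/2}^{1/2},\ \Big\|\sum_iB_i^*B_i\Big\|_{p/2}^{1/2}\Big\}.$$
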